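# Classical shadows of highly visible observables can be exponentially expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group-based classical shadows protocol, each irreducible sector of operator space has a *visibility factor*, and sample complexity is commonly estimated from the inverses of these factors. We ask whether an observable of unit spectral norm, all of whose components are highly visible, can always be learned from the snapshots by some form of post-processing. It cannot. For every $\varepsilon>0$ we give an $N$-qubit protocol, based on a subgroup of the Clifford group, and an observable with all visibility factors at least $1-\varepsilon$, whose estimation to constant accuracy requires $2^{\Omega(N/\log N)}$ snapshots. We then determine what visibility does guarantee. For any group, the variance of the standard estimator is at most a fractional power of the dimension of the module generated by the observable. The exponent is a harmonic measure, and is optimal up to a logarithm as the visibility tends to one. For non-degenerate weight bases of compact connected Lie groups, we prove a bound that is polynomial in the inverse visibility and independent of the group and the representation.

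## I. Introduction

Classical shadows (CS) predict expectation values from measurements in random bases [1]. When the bases are generated by a group, representation theory often diagonalizes the measurement channel [2,3]. West et al. [4] recently unified these calculations. If one measures in a non-degenerate eigenbasis of an abelian subgroup $H\subseteq G$, the channel acts on the visible operators of type $\lambda$ by the scalar $a_\lambda^H=d_\lambda^H/d_\lambda$.

For an observable in a single sector, this scalar controls the sample complexity, since $\operatorname{Var}[\hat o]\le\|O\|_\infty^2/(a_\lambda^H)^2$ [4]. Sharper estimates are now available for fermions [5,6], including $\frac32\|O\|_\infty^2/a_\lambda^H$ for matchgates [5]. For observables spread over several sectors, the bounds of Refs. [4,5] involve Hilbert–Schmidt norms, the norms of the individual components, or the norm of the inverted observable. None of these is bounded in terms of $\|O\|_\infty$ a priori. Appendix C of Ref. [4] notes that it is unclear whether the single-sector bound extends to such observables.

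A failure of that bound might only reflect a poor choice of estimator. We therefore ask a question about the data themselves:

> *If every component of a bounded observable is highly visible, must a small number of snapshots determine its expectation value?*

Our main result is that they need not. There is an observable of norm at most one, each of whose Pauli terms is measured exactly in 99% of the shots, for which nearly exponentially many shots are needed to tell $\langle O\rangle\approx1$ from $\langle O\rangle\approx-1$. The obstruction is information-theoretic, so biased, nonlinear and adaptive procedures do not avoid it.

We complement this with two upper bounds for arbitrary visible observables. One holds for all groups and nearly matches the worst case of the standard estimator. The other shows that visibility does certify efficiency for weight bases of connected groups.

## II. Main results

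We follow the notation of Ref. [4]. A compact group $G$ acts unitarily on a finite-dimensional space $\mathcal H$. A *snapshot* $(U,w)$ is obtained by applying a Haar-random $U\in G$ to $\rho$ and measuring in a basis $\mathcal W$. The measurement channel and the standard estimator are

$$
\mathcal M(X)=\mathbb E_U\sum_{w}\langle w|UXU^\dagger|w\rangle\,U^\dagger|w\rangle\langle w|U,\qquad 
\hat o=\langle w|U\mathcal M^{-1}(O)U^\dagger|w\rangle ,
$$

where $\mathcal M^{-1}$ is the pseudo-inverse. A Hermitian $O$ is *visible* if it lies in the image of $\mathcal M$. The basis is *centralizing* if $\mathcal M$ acts by a scalar $a_\lambda$ on each isotypic component of that image.

A *non-degenerate commuting subgroup eigenbasis* (NDCSE) is a basis, adapted to a decomposition of $\mathcal H$ into irreps, that diagonalizes an abelian subgroup $H$ with no repeated character inside any irrep. Such a basis is centralizing, and $a_\lambda=a_\lambda^H$ is the fraction of the dimension of the irrep $\lambda$ that is fixed by $H$ [4, Theorem 1].

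**Definition 1.** The *visibility* of a visible observable with isotypic components $O^\lambda$ is
$$a(O)=\min\{a_\lambda:O^\lambda\neq0\},\qquad a(0)=1 .$$

**Definition 2.** The protocol $\mathsf E(n,b)$ acts on $n$ registers of $b$ qubits each. The group $G$ is generated by the Pauli group and the cyclic shift of the registers. The subgroup $H$ is generated by $X$ on each qubit of the first register and $Z$ on each remaining qubit.

This action is irreducible, and the eigenbasis of $H$ is an NDCSE. Each shot measures one uniformly random register in the $X$ basis and all the others in the $Z$ basis.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1$, $n=2^b\ge4$ and $\tau=e^{-c\varepsilon^8n}$. For the protocol $\mathsf E(n,b)$ there are a visible observable $O$ and states $\rho_\pm$ such that*
$$
\|O\|_\infty\le1,\qquad a(O)\ge1-\varepsilon,\qquad \pm\operatorname{Tr}[\rho_\pm O]\ge1-8\tau ,
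$$
*while for every $U\in G$ the outcome distributions of $\rho_+$ and $\rho_-$ are within total variation distance $\tau$.*

*Consequently, if $\tau<1/16$, any procedure that estimates $\operatorname{Tr}[\rho O]$ to within $1/2$, with probability at least $2/3$ on both states, needs at least $1/(3\tau)$ snapshots. This holds even if it chooses the group elements adaptively.*

On $N=n\log_2n$ qubits the cost is $2^{\Omega(\varepsilon^8N/\log N)}$. No function of $a(O)$ and $\|O\|_\infty$ alone therefore bounds the sample complexity. Taking $\varepsilon=n^{-1/9}$ gives a superpolynomial cost with visibility tending to one.

Visibility nevertheless limits how fast the variance can grow. The Hilbert–Schmidt bound of Ref. [4] gives $\operatorname{Var}[\hat o]\le\dim(\mathcal H)\|O\|_\infty^2/a(O)$. We replace the first power of the dimension by the exponent
$$
\omega(a)=\frac2\pi\arcsin\frac{1-a}{1+a}=1-\frac4\pi\arctan\sqrt a ,
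$$
which is less than one for all $a>0$ and behaves as $(1-a)/\pi$ when $a\to1$.

**Theorem 2.** *For a nonzero visible $O$, let $a=a(O)$, and let $D$ be the smaller of $\dim\mathcal H$ and $\dim\operatorname{span}\{UOU^\dagger:U\in G\}$.*

*(i) For every centralizing basis and every snapshot,*
$$
|\hat o|\le 230\,a^{-1}(1+\ln D)\,D^{\omega(a)/2}\,\|O\|_\infty .
$$

*(ii) There are absolute constants $c,c'>0$ such that, for each $0<\varepsilon\le1/2$ and all sufficiently large $n$, the protocol $\mathsf E(n,2)$ has a visible observable with $\|O\|_\infty\le1$ and $a(O)\ge1-\varepsilon$ for which, in the state $|0\cdots0\rangle$,*
$$
\operatorname{Var}[\hat o]\ge e^{c\varepsilon^2n}\ge D^{\,c'\varepsilon/\ln(1/\varepsilon)} .
$$

At visibility $1-\varepsilon$, the worst-case variance is thus a power of $D$ whose exponent is of order $\varepsilon$, up to a factor $\ln(1/\varepsilon)$. For weight bases of connected groups, the dependence on the dimension disappears.

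**Theorem 3.** *Let $G$ be a compact connected Lie group, and let $\mathcal W$ be an NDCSE for a maximal torus. Every visible observable satisfies, for every snapshot,*
$$
|\hat o|\le a(O)^{-8}\,\|O\|_\infty .
$$

The representation may be reducible, and $G$ may have any number of simple factors of any rank. By Hoeffding's inequality, polynomial values of $1/a(O)$ and $\|O\|_\infty$ then imply polynomial sample complexity. The three theorems are proved in Appendix B.

## III. Applications

*One rotated register.* On states that are diagonal in the computational basis, $\mathsf E(n,b)$ reveals a string $x_1,\dots,x_n$ with one symbol erased. A $Z$-type Pauli string touching $k$ registers has visibility $1-k/n$. To prove Theorem 1 we therefore need a bit that is destroyed by any single erasure, but can be read by a bounded function of degree $\varepsilon n$.

Regard the symbols as colors and group the registers into pairs. Each pair stores one bit, according to whether its two colors differ, and different pairs use different colors. The hidden bit is the parity of the stored bits, so one erasure conceals it.

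The same parity is determined by the number of colors left unused. We choose a palette only slightly larger than the number of colors typically needed. The number of unused colors then lies near the end of its range, where a bounded polynomial of low degree can oscillate fast enough to compute a parity. Information leaks only in the exponentially rare event that the palette runs out.

*A tomographically complete variant.* The protocol $\mathsf E(n,b)$ has invisible operators, but the hardness does not depend on this. If a fraction $\varepsilon$ of the shots use a random global Clifford instead, the channel becomes invertible and its eigenvalues on the Pauli terms of $O$ remain at least $(1-\varepsilon)^2$. The two states still require $e^{\Omega(\varepsilon^8n)}$ snapshots to distinguish (Appendix C).

*The affine plane.* Even within one sector, the improvement from $a^{-2}$ to $a^{-1}$ found for matchgates [5] does not extend to all NDCSEs. Let $p$ be an odd prime and $\mathcal H=\mathbb C^{\mathbb F_p^2}$. Let $G$ be generated by the two-qudit Pauli group and the permutations in $GL_2(\mathbb F_p)$, and take $H=\langle X_1,Z_2\rangle$.

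The traceless diagonal operators form one irrep, of dimension $p^2-1$, with $p-1$ invariants under $H$. Hence $a=1/(p+1)$. On a basis state $|x\rangle$, a shot reveals a uniformly random line through $x$, and $\hat o$ is $a^{-1}$ times the average of $O$ on that line.

Set $O(0)=0$. Away from the origin, set $O=+1$ on half of the lines through the origin and $O=-1$ on the others. In the state $|0\rangle$ we get
$$\operatorname{Var}[\hat o]=(1-1/p)^2\,a^{-2}\|O\|_\infty^2 .$$
The single-sector bound of Ref. [4] is therefore asymptotically attained, including its constant.

*Spins, fermions and bosons.* Theorem 3 covers local unitaries on qudits of any dimension, matchgates, particle-preserving fermionic and bosonic protocols, and the spin and tensor representations of $SU(2)$. It also covers arbitrary tensor products of these, with observables that may act on all the factors. Lemma 3 below gives the same bound for local Cliffords with Bell-pair measurements [7]. There each pair contributes the eigenvalue $1/3$ with multiplicity nine, and no other nonzero eigenvalue on traceless operators.

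## IV. Discussion

The visibility factors describe the channel in Hilbert–Schmidt norm. Learning a bounded observable on a worst-case state is instead governed by the spectral and trace norms, and Theorem 1 shows how far the two descriptions can diverge. For weight bases of connected groups, each simple factor touched by an operator reduces its visibility by a factor of at least three, so high visibility forces low degree. In $\mathsf E(n,b)$, an operator can touch linearly many registers and lose almost no visibility.

Our proofs use several ideas from other areas. The polynomial in Lemma 2 is obtained by Sherstov's method for approximating the surjectivity function [8], with a parity as the outer function. The hard states were suggested by the contrast between that approximation and the linear quantum query lower bound of Beame and Machmouchi [9].

The connection between polynomials and secret sharing is developed in Refs. [10–12]. Our pair of distributions is statistically secure against any $n-1$ shares, and yet is distinguished by a bounded polynomial of much smaller degree. Perfect security would make this impossible. The use of complex analysis to bound a linear estimator follows work on population recovery [13]. The fractional-power argument in the proof of Theorem 2 is a classical device of Hardy space theory [14].

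Some gaps remain. We obtain a bound exponential in $N$ for the standard estimator, but only exponential in $N/\log N$ for arbitrary post-processing. The exponents in Theorems 1 and 3 are not optimized, and better upper bounds are known for particular protocols and observables [1,5,6]. Finally, Theorem 3 concerns maximal tori. We do not know whether a polynomial bound holds for every NDCSE of a connected group.

## Appendix A: Technical preliminaries

We use four known results.

**Fact 1** (de Wolf [15]; see [8, Theorem 1.4]). *Let $f:\{0,1\}^r\to\{0,1\}$ be symmetric and constant on Hamming weights strictly between $\ell$ and $r-\ell$. For $0<\delta\le1/3$, some real polynomial of degree $\mathcal O\big(\sqrt{r\ell}+\sqrt{r\ln(1/\delta)}\big)$ is within $\delta$ of $f$ everywhere on the cube.*

For $\delta<2^{-r}$ one uses the exact representation of $f$. The AND function has $\ell=0$.

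**Fact 2** (Bernstein's lemma [16]). *If a polynomial $P$ of degree at most $r$ is bounded by one on $[-1,1]$, then $|P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^r$ for all $z\in\mathbb C$.*

**Fact 3** ([14]). *Let $f$ be holomorphic in the unit disc, and suppose $|f|^p\le h$ for some $p>0$ and harmonic $h$. Then $f$ has boundary values almost everywhere. With normalized arc length on the circle, $\int|f|^p\le h(0)$ and $\ln|f(0)|\le\int\ln|f|$.*

**Fact 4** (Howe [17, Theorem 4.6.3]). *Up to duality and automorphisms, the nontrivial irreps of simple Lie algebras whose weight spaces are all one-dimensional are those in the first column of Table I.*

## Appendix B: Proofs of main results

### 1. The lower bound

For $\mathsf E(n,b)$, identify diagonal operators with functions on $\Sigma^n$, where $\Sigma=\{0,1\}^b$. Let $T_i$ be the operation of averaging over $x_i$. The element $U$ selects a uniformly random register $i$ to be measured in the $X$ basis, and its Pauli part only relabels the outcomes. On diagonal operators, therefore,
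$$
\mathcal M=\frac1n\sum_{i=1}^nT_i,\qquad \hat o=(T_i\mathcal M^{-1}O)(x).\tag{B1}
$$
For a diagonal state, the outcome on register $i$ is uniform and independent of the other outcomes.

Say that a function has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ registers. It is then a combination of $Z$-type Pauli strings touching at most $k$ registers. For $k<n$, Eq. (B1) shows that it is visible, with visibility at least $1-k/n$.

Now let $n=2^b\ge4$ and $m=n/2$. Fix an integer $1\le L\le n/4$, and set $\tau_L=e^{-4L^2/n}$. Choose a palette $C\subseteq\Sigma$ of size $q=3m/2+L\le n$, and let $M(x)$ be the number of elements of $C$ that do not occur in $x$. Define
$$
f(M)=\begin{cases}(-1)^{M+m/2+L},&M\le2L,\\ 1,&M>2L.\end{cases}
$$

**Lemma 1.** *There are distributions $\mu_\pm$ on $\Sigma^n$ such that $\pm\mathbb E_{\mu_\pm}f(M(x))\ge1-4\tau_L$, and whose marginals on any $n-1$ registers are within total variation distance $\tau_L$.*

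*Proof.* Group the registers into $m$ pairs. Draw $s\in\{0,1\}^m$ uniformly subject to $(-1)^{|s|}=\pm1$. Form a partition of the registers in which pair $j$ is one block if $s_j=0$ and two singleton blocks if $s_j=1$. There are $m+|s|$ blocks. If $m+|s|\le q$, color the blocks by a uniformly random injection into $C$, and let $x$ be the resulting string. Otherwise output a fixed default string. This defines $\mu_\pm$.

For any $j$, the string $s_{-j}$ obtained by deleting $s_j$ is uniform on $\{0,1\}^{m-1}$ under both distributions. By Hoeffding's inequality, each of the events
$$|s_{-j}|\ge m/2+L,\qquad |s_{-j}|\le m/2-L-1$$
has probability at most $e^{-2L^2/m}=\tau_L$. Outside these events we have $\big||s|-m/2\big|\le L$. The blocks then fit in the palette, $M(x)=m/2+L-|s|$ lies in $[0,2L]$, and $f(M(x))=(-1)^{|s|}$. This proves the first claim.

For the second, erase a register in pair $j$ and condition on $s_{-j}$. If $|s_{-j}|<m/2+L$, the blocks fit in the palette for both values of $s_j$. The partition induced on the remaining registers is also the same for both values, since the surviving member of pair $j$ is a singleton. A restriction of a uniformly random injection is uniformly random, so the two conditional marginals coincide. The excluded event has probability at most $\tau_L$. ∎

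**Lemma 2.** *There is a real function $F$ on $\Sigma^n$ of degree at most $C_1n^{3/4}L^{1/4}$, with $C_1$ an absolute constant, such that $|F(x)-f(M(x))|\le2e^{-L}$ for all $x$.*

*Proof.* By Fact 1, some polynomial $p$ on $\{0,1\}^C$ of degree $r=\mathcal O(\sqrt{nL})$ satisfies $|p(y)-f(|y|)|\le e^{-L}$. After multilinearizing and averaging over permutations, we may write
$$p(y)=\sum_{|S|\le r}p_{|S|}\prod_{c\in S}y_c .$$

We first bound its coefficients. The polynomial $P(t)=\sum_j\binom qjp_jt^j$ is the mean of $p$ on independent Bernoulli$(t)$ bits, so $|P|\le2$ on $[0,1]$. Fact 2, in the variable $2t-1$, gives $|P(t)|\le2\cdot7^r$ for $|t|=1$. By Cauchy's estimate,
$$
\sum_{|S|\le r}|p_{|S|}|\le2(r+1)7^r\le2\cdot14^r .
$$

Now let $y_c$ indicate that $c$ is absent from $x$, so that $|y|=M(x)$. Each monomial becomes
$$\prod_{c\in S}y_c=\prod_{i=1}^n\mathbf 1[x_i\notin S].$$
This is an AND of $n$ bits, each of which depends on a single register. By Fact 1 it can be approximated to within $e^{-L}/(2\cdot14^r)$ in degree $\mathcal O(\sqrt{n(L+r)})=\mathcal O(n^{3/4}L^{1/4})$. Substituting these approximations into $p$ adds an error of at most $e^{-L}$. ∎

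*Proof of Theorem 1.* Put $\gamma=\min\{C_1^{-4},1/4\}$, $c=\gamma^2$ and $L=\lfloor\gamma\varepsilon^4n\rfloor$. If $L=0$ then $\tau>1/e$, and we may take $O=0$ and $\rho_+=\rho_-$. Otherwise $L\ge\gamma\varepsilon^4n/2$, so that $e^{-L}\le\tau_L\le\tau$.

Let $\rho_\pm$ be the diagonal states with distributions $\mu_\pm$, and let $O=F/(1+2\tau)$. By Lemma 2, $\|O\|_\infty\le1$ and $O$ has degree at most $\varepsilon n$. Hence $a(O)\ge1-\varepsilon$. The two lemmas give
$$
\pm\operatorname{Tr}[\rho_\pm O]\ge\frac{1-6\tau}{1+2\tau}\ge1-8\tau .
$$

For each $U$, the outcome consists of $n-1$ symbols of $x$ and independent uniform noise. Lemma 1 thus bounds the distance between the outcome distributions by $\tau$. Coupling shot by shot, the transcripts of $K$ adaptively chosen snapshots are within distance $K\tau$. If $\tau<1/16$, the sign of a successful estimate identifies the state, which forces $K\tau\ge1/3$. ∎

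### 2. The variance exponent

*Proof of Theorem 2(i).* Normalize $\|O\|_\infty=1$. Fix a snapshot, and write $|v\rangle=U^\dagger|w\rangle$ and $c_\lambda=\langle v|O^\lambda|v\rangle$. We first show that
$$\sum_\lambda|c_\lambda|\le\sqrt D.\tag{B2}$$
Decomposing $|v\rangle\langle v|$ into isotypic components and applying Cauchy–Schwarz bounds the sum by $\|O\|_2\le\sqrt{\dim\mathcal H}$.

For the other bound, let $r_\lambda$ be the multiplicity of $\lambda$ in the module generated by $O$. The function $f_\lambda(g)=\langle v|gO^\lambda g^\dagger|v\rangle$ equals $\operatorname{Tr}[A_\lambda\pi_\lambda(g)]$, where $\pi_\lambda$ is the irrep and $A_\lambda$ has rank at most $r_\lambda$. Schur orthogonality gives
$$|c_\lambda|=|\operatorname{Tr}A_\lambda|\le\sqrt{r_\lambda}\,\|A_\lambda\|_2=\sqrt{r_\lambda d_\lambda}\,\|f_\lambda\|_{L^2(G)} .$$
The $f_\lambda$ are orthogonal and their sum is bounded by one. Hence $\sum_\lambda|c_\lambda|\le(\sum_\lambda r_\lambda d_\lambda)^{1/2}$, which proves (B2).

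Next define
$$
F(z)=\sum_\lambda\frac{c_\lambda}{a_\lambda-z},\qquad\text{so that}\qquad \hat o=F(0).
$$
For $|z|>1$ we have $F(z)=-\sum_{j\ge0}z^{-j-1}\langle v|\mathcal M^j(O)|v\rangle$. The channel is unital and positive, so $|F(z)|\le1/(|z|-1)$. Let
$$\Lambda=1+\ln D,\qquad R=1+1/\Lambda,\qquad \Omega=\{|z|<R\}\setminus[a,R).$$
Then $F$ is holomorphic on $\Omega$, and $|F|\le\Lambda$ on the circle $|z|=R$.

To control $F$ on the slit, collect the terms with equal $a_\lambda$. The resulting coefficients are real, because $\mathcal M$ preserves Hermiticity. Separating them by sign gives $F=F_+-F_-$, with nonnegative coefficients in each part.

Unless $F_\pm$ vanishes identically, its imaginary part has the sign of $\operatorname{Im}z$, and it is positive for real $z<a$. It therefore avoids $(-\infty,0]$ on $\Omega$, and its principal cube root has argument in $(-\pi/3,\pi/3)$. It follows that
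$$
|F|^{1/3}\le h:=2\operatorname{Re}\big(F_+^{1/3}+F_-^{1/3}\big).
$$
The function $h$ is harmonic, and $h(0)\le4(\sqrt D/a)^{1/3}$ by (B2).

Map the unit disc conformally onto $\Omega$, fixing $0$. The arc that is sent to the slit has normalized length $\theta=\omega(a/R)$. To see this, put $\beta=(R-a)/(R+a)$ and compose $\zeta=(R-z)/(R+z)$ with $\zeta\mapsto\sqrt{\zeta^2-\beta^2}$. This sends $\Omega$ to the right half-plane, the slit to $[-i\beta,i\beta]$, and $0$ to $\sqrt{1-\beta^2}$. From that point the segment subtends the angle $2\arcsin\beta=\pi\theta$.

Fact 3, together with concavity of the logarithm on this arc, gives
$$
\ln|F(0)|\le(1-\theta)\ln\Lambda+3\theta\ln\frac{h(0)}\theta .
$$
Since $\theta^{-3\theta}\le e^{3/e}$, we obtain $|F(0)|\le64\,e^{3/e}a^{-1}\Lambda D^{\theta/2}$. Finally, $|d\omega/d\ln a|\le1/\pi$, so $\theta\le\omega(a)+1/(\pi\Lambda)$. The claim follows from $64\,e^{3/e+1/(2\pi)}<230$. ∎

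*Proof of Theorem 2(ii).* Here $|\Sigma|=4$. Let $u(0)=1$ and $u(y)=-1/3$ for $y\ne0$, so that $u$ has mean zero. Define the following functions, which do not depend on $x_n$:
$$
\phi_s(x)=\prod_{i<n}\big(u(x_i)-s\big),\qquad \phi=n\int_0^{1/6}\phi_s\,ds .
$$
We have $T_n\phi_s=\phi_s$ and $\sum_{i<n}T_i\phi_s=s\,\partial_s\phi_s$. By Eq. (B1), $n\mathcal M\phi_s=\partial_s(s\phi_s)$, and so $\mathcal M\phi=\phi_{1/6}/6$. Therefore
$$
\|\mathcal M\phi\|_\infty\le(5/6)^n,\qquad\text{while}\qquad\phi(0)=1-(5/6)^n .
$$

The value $\phi(x)$ depends only on the number $j$ of nonzero symbols among $x_1,\dots,x_{n-1}$. It satisfies $|\phi(x)|\le(3/5)^j$, because $(1/3+s)/(1-s)\le3/5$ on the range of integration.

Let $L=\lfloor\gamma\varepsilon^2n\rfloor$, with $\gamma$ a small absolute constant. Write $\phi$ as a combination of the indicators of the values of $j$, and drop the terms with $j>L$. Use Fact 1 to approximate each remaining indicator to within $(3/5)^L$. This gives a function $\psi$, independent of $x_n$, of degree $\mathcal O(\sqrt{nL})\le\varepsilon n$, with $\|\psi-\phi\|_\infty\le4(3/5)^L$.

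Put $\delta=(5/6)^n+4(3/5)^L$ and $O=\mathcal M(\psi)/\delta$. Then $\|O\|_\infty\le1$, $a(O)\ge1-\varepsilon$ and $\mathcal M^{-1}(O)=\psi/\delta$. In the state $|0\cdots0\rangle$, the last register is selected with probability $1/n$, and in that case $\hat o=\psi(0)/\delta\ge(1-\delta)/\delta$. For large $n$,
$$
\operatorname{Var}[\hat o]\ge\frac{(1-\delta)^2}{n\delta^2}-1\ge e^{c\varepsilon^2n}.
$$
The diagonal operators of degree at most $\varepsilon n$ form a $G$-module. Hence $D\le\sum_{j\le\varepsilon n}\binom nj3^j\le(3e/\varepsilon)^{\varepsilon n}$, which gives the second inequality. ∎

### 3. Connected groups

We begin with a criterion for product protocols.

**Lemma 3.** *Consider a tensor product of protocols, each based on an irreducible group action, with channels $\mathcal M_i$. Suppose that the eigenvalues $\alpha$ of each $\mathcal M_i$ on traceless operators, counted with multiplicity, satisfy*
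$$
\alpha\le1/3,\qquad\sum\alpha^3\le1.\tag{B3}
$$
*If $O$ is a sum of eigenoperators of $\mathcal M=\bigotimes_i\mathcal M_i$ with eigenvalues at least $a>0$, then $|\hat o|\le a^{-8}\|O\|_\infty$.*

*Proof.* Consider one factor, of Hilbert space dimension $d$. Let $\mathcal P_\alpha$ project onto an eigenspace of its channel, of dimension $N_\alpha$. This eigenspace is invariant under the group and has a Hermitian orthonormal basis $\{E_k\}$. By Schur's lemma, $\sum_kE_k^2=(N_\alpha/d)\mathbb 1$. For unit vectors $v$ and $v'$, Cauchy–Schwarz now gives
$$
\big|\langle v'|\mathcal P_\alpha(|v\rangle\langle v|)|v'\rangle\big|=\Big|\sum_k\langle v|E_k|v\rangle\langle v'|E_k|v'\rangle\Big|\le\frac{N_\alpha}d .
$$

For $0<\alpha\le1/3$ define $e(\alpha)=\lceil2\log_3(1/\alpha)\rceil$. Then $9^{-e(\alpha)}\le\alpha^4$ and $e(\alpha)\le3\log_3(1/\alpha)$. Given the vector $v_i=U_i^\dagger|w_i\rangle$ recorded on this factor, set
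$$
\sigma_i(t)=\frac{\mathbb 1}d+\sum_{0<\alpha\le1/3}\frac{t^{e(\alpha)}}\alpha\,\mathcal P_\alpha(|v_i\rangle\langle v_i|).
$$
For real $t$ with $|t|\le1/9$, the sum is Hermitian and traceless, with norm at most $\sum_\alpha N_\alpha\alpha^3/d\le1/d$. Thus $\sigma_i(t)$ is a density matrix. On the other hand, $\sigma_i(1)=\mathcal M_i^{-1}(|v_i\rangle\langle v_i|)$.

The polynomial $P(t)=\operatorname{Tr}[O\bigotimes_i\sigma_i(t)]$ is therefore bounded by $\|O\|_\infty$ on $[-1/9,1/9]$, and $P(1)=\hat o$. Expand the tensor product, with the convention $e(1)=0$. A term with eigenvalues $(\alpha_i)$ has degree $\sum_ie(\alpha_i)$ in $t$, and is orthogonal to $O$ unless $\prod_i\alpha_i\ge a$. Hence $\deg P\le3\log_3(1/a)$. Fact 2 at $z=9$ yields
$$
|P(1)|\le18^{3\log_3(1/a)}\|O\|_\infty\le a^{-8}\|O\|_\infty ,
$$
since $18^3<3^8$. ∎

*Proof of Theorem 3.* A visible observable is block diagonal in the decomposition of $\mathcal H$ to which $\mathcal W$ is adapted. The channel acts on each block separately, and $\hat o$ depends only on the block containing the outcome. Each block of $O$ has norm at most $\|O\|_\infty$ and visibility at least $a(O)$. We may therefore assume that $\mathcal H$ is irreducible.

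A finite cover of $G$ is a product of a torus, which acts by scalars, and simple groups. The representation, the weight basis and the channel all factor over the simple groups. Each factor has one-dimensional weight spaces, because $\mathcal H$ does. By Fact 4, the nontrivial factors appear in Table I, and we verify (B3) for all of them in Appendix C. Lemma 3 completes the proof. ∎

## Appendix C: Details of applications

### 1. Weight bases of simple groups

Table I lists the nontrivial constituents of $\operatorname{End}(\mathcal H)$ for the representations of Fact 4, with the dimensions $d_\lambda^H$ of their zero-weight spaces. These decompositions are standard [18], and most appear in Ref. [4]. As a check, the values $d^H_\lambda$ in each row sum to $\dim\mathcal H-1$.

| Representation $\mathcal H$ | Pairs $(d_\lambda,\ d_\lambda^H)$ |
|---|---|
| $SU(n)$ on $\Lambda^r\mathbb C^n$ | $(A_j^2-A_{j-1}^2,\ A_j-A_{j-1})$ with $A_j=\binom nj$, for $1\le j\le\min(r,n-r)$ |
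| $SU(n)$ on $\mathrm{Sym}^r\mathbb C^n$ | the same with $A_j=\binom{n+j-1}j$, for $1\le j\le r$ |
| $Spin(2n+1)$, spin | $\big(\binom{2n+1}{2j},\binom nj\big)$ for $1\le j\le n$ |
| $Spin(2n)$, half-spin, $n\ge4$ | $\big(\binom{2n}{2j},\binom nj\big)$ for $1\le j\le n/2$, both halved if $j=n/2$ |
| $SO(m)$ on $\mathbb C^m$, $m\ge5$ | $\big(\binom m2,\lfloor\frac m2\rfloor\big)$, $\big(\binom{m+1}2-1,\lfloor\frac{m-1}2\rfloor\big)$ |
| Symplectic group on $\mathbb C^m$, $m\ge4$ | $\big(\binom{m+1}2,\frac m2\big)$, $\big(\binom m2-1,\frac m2-1\big)$ |
| $C_3$, third fundamental irrep | $(21,3),\ (84,4),\ (90,6)$ |
| $G_2$ on $\mathbb C^7$ | $(7,1),\ (14,2),\ (27,3)$ |
| $E_6$ on $\mathbb C^{27}$ | $(78,6),\ (650,20)$ |
| $E_7$ on $\mathbb C^{56}$ | $(133,7),\ (1463,21),\ (1539,27)$ |

*Table I. The irreps with non-degenerate weights, and the nontrivial sectors of their operator spaces.*

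Every entry satisfies $(d_\lambda^H)^2\le d_\lambda$. For the spin rows this follows from Vandermonde's identity, which gives $\binom nj^2\le\binom{2n}{2j}$. Thus $d_\lambda a_\lambda^3\le a_\lambda$, and (B3) holds whenever $a_\lambda\le1/3$ and $\sum_\lambda a_\lambda\le1$.

- **Exterior powers.** There are at most $n/2$ terms, and $a_j=\binom{n+1}j^{-1}\le1/(n+1)$.
- **Symmetric powers.** Here $a_j=1/(A_j+A_{j-1})$. For $n\ge3$ this is at most $(j+1)^{-2}$, which sums to less than one. For $n=2$ we have $a_j=1/(2j+1)$, and directly $\sum_jd_ja_j^3=\sum_j(2j+1)^{-2}<1$.
- **Spin representations.** There are $n$ terms, with $a_j=(2j-1)!!\,(2n-2j+1)!!/(2n+1)!!$. This sequence is log-convex and equals $1/(2n+1)$ at both ends, so $a_j\le1/(2n+1)$.
- **Half-spin representations.** The same argument, applied to $a_j=(2j-1)!!\,(2n-2j-1)!!/(2n-1)!!$ on $1\le j\le n-1$, gives $a_j\le1/(2n-1)$. There are at most $n/2$ terms.
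- **All remaining rows.** There are at most three terms, each at most $1/3$.

### 2. Adding global Clifford shots

Let $\Delta=\rho_+-\rho_-$ for the states of Theorem 1, and let $d=\dim\mathcal H$. The Clifford group is a 2-design and $\Delta$ is traceless, so Cauchy–Schwarz gives
$$
\mathbb E_U\sum_w\big|\langle w|U\Delta U^\dagger|w\rangle\big|\le\sqrt{\frac d{d+1}}\,\|\Delta\|_2 .
$$
In the proof of Lemma 1, the default branch has probability at most $\tau$. On the other branch $x$ determines $s$, so each string receives probability at most $2^{1-m}$. Hence $\|\rho_\pm\|_2\le\tau+2^{(1-m)/2}$.

A random Clifford snapshot therefore distinguishes the two states with total variation distance at most $\tau+2^{(1-m)/2}$. The same bound holds for any mixture of such snapshots with those of $\mathsf E(n,b)$, so the mixed protocol also needs $e^{\Omega(\varepsilon^8n)}$ shots.
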